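# A Converse Central Limit Theorem for Solution Mappings under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizers on $\mathbb R^d$ of a deterministic drift plus a noise that converges to a continuous Gaussian field with nondegenerate increments. A tight sequence of minimizers converges in distribution if and only if the localized solution mappings converge continuously at almost every noise path. Thus the condition behind King's central limit theorem is necessary. For Brownian motion, and for every such field that has stationary increments and is self-similar of index less than one, the condition is equivalent to epi-convergence of the drifts up to constants. For these fields, every probability law is the law of the minimizer for exactly one lower semicontinuous drift, up to a constant. Under one further condition on the noise, the sets of $\varepsilon$-optimal points converge in distribution exactly when the minimizers do. For sample average programs with a unique solution, noise of this kind and a standard maximal inequality, we find all limit laws under scalar normalization and their domains of attraction. This gives a converse to the cube root theorem of Kim and Pollard when the limiting noise has stationary increments.

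## 1. Introduction

King [1, 2] proved that a multivalued mapping $F$ of an asymptotically normal sequence obeys a central limit formula whenever its difference quotients $D_t(z)=t^{-1}[F(\bar z+tz)-\bar x]$ satisfy

$$\lim_{t\downarrow0,\ z'\to z}D_t(z')=D(z)\quad\text{for almost every }z. \tag{1.1}$$

He called this almost sure semi-differentiability. He let $z$ range over a Fréchet space so that $z$ could be the objective function of a stochastic program and $F(z)$ its solution set. The later limit theory for such solutions follows the same plan: an expansion is assumed and a limit law is deduced [3–8]. That leaves open which programs have a limit law, and which laws occur. We approach these questions by reversing the implication.

After centering and rescaling, a sample objective takes the form

$$Y_\nu(u)=\varphi_\nu(u)+W_\nu(u),\qquad u\in\mathbb R^d. \tag{1.2}$$

The *drift* $\varphi_\nu$ is deterministic, and equals $+\infty$ at infeasible points. The *noise* $W_\nu$ is assumed to converge to a continuous Gaussian field $W$ with nondegenerate increments. Of the drifts we assume only lower semicontinuity. For a tight sequence of minimizers we prove the following.

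1. The minimizers converge in distribution if and only if the localized solution mappings $w\mapsto\operatorname{argmin}(\varphi_\nu+w)$ converge as in (1.1).
2. If $W$ has *wells of order one* (Definition 2.2), this holds if and only if the drifts epi-converge up to constants. The law of a single random point then determines the whole limiting drift.
3. If $W$ has wells of order two, it holds if and only if the random sets of $\varepsilon$-optimal points converge in distribution for one fixed $\varepsilon>0$.

The last statement concerns limits that are truly multivalued. King passed from sets to selections only when the limit is almost surely a single point; see [1; Remark 2.4 and Section 3].

Two examples indicate the intended applications.

**Example 1.1.** Let $x_\nu$ minimize an average of $\nu$ independent, identically distributed random functions, and let $\bar x$ be the unique minimizer of their mean. Suppose that the noise has wells and is of size $\delta^H$ at distance $\delta$ from $\bar x$. Under the precise hypotheses of Section 4, every nontrivial limit of $(x_\nu-\bar x)/a_\nu$ is the law of $\operatorname{argmin}(\gamma_K^\rho+W)$. Here $\gamma_K$ is the gauge of a compact star-shaped set and $H<\rho\le\infty$. We also determine the domain of attraction of each such law.

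**Example 1.2.** When the random functions are indicators, as in maximum score estimation, typically $H=1/2$. Kim and Pollard [7] derived the limit law of $\nu^{1/3}(x_\nu-\bar x)$ from twice differentiability of the mean objective with a nonsingular Hessian. For this estimator, under conditions on the covariates and uniqueness of $\bar x$, we show that a limit law exists if and only if the mean objective is twice epi-differentiable with a positive second epi-derivative.

Few converses of this type are available. Smirnov [9] found the limit laws and domains of attraction of sample quantiles on the line. Van der Vaart [10] derived differentiability of a functional from the behaviour of estimators under all local alternatives, whereas we use one sequence of distributions. Cattaneo, Jansson and Nagasawa [11; Section 5.1] argued heuristically that a bootstrap has to reproduce the drift. We know of no earlier converse for noise that is a general Gaussian field.

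Our identification theorems have finite-dimensional precedents. When $W$ is linear, the first assertion of Theorem 2.4 is a case of McCann's uniqueness theorem for monotone maps [12]. When there are finitely many feasible points, recovering the drift is the inversion of choice probabilities of Hotz and Miller [13]; see [14] for surjectivity and [15] for the link with optimal transport. The comparison of level sets in Theorem 2.5 is related to the substitution argument of Berry, Gandhi and Haile [16].

We assume familiarity with epi-convergence [17; Chapter 7] and with convergence in distribution of random closed sets [18]. Recall that $\varphi_\nu$ *epi-converges* to $\psi$ if, at every $u$, we have $\liminf\varphi_\nu(v_\nu)\ge\psi(u)$ for all sequences $v_\nu\to u$, and $\varphi_\nu(v_\nu)\to\psi(u)$ for at least one, called a *recovery sequence*. Every sequence of functions on $\mathbb R^d$ has a subsequence that epi-converges to a function with values in $[-\infty,\infty]$.

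Section 2 contains the identification theorems and Section 3 the main result. Sections 4 and 5 treat the two examples.

## 2. Identification of the Drift

Let $X=\mathbb R^d$, let $B_R$ be its closed ball of radius $R$ about the origin, and let $Z$ be the separable Fréchet space of continuous real functions on $X$ under locally uniform convergence. Throughout, $W$ is a centered Gaussian random element of $Z$ with

$$\operatorname{Var}\,(W(u)-W(v))>0\qquad\text{for }u\ne v. \tag{2.1}$$

Its Cameron–Martin space $\mathcal H\subset Z$ consists of the functions $h$ for which $|\sum c_ih(u_i)|^2$ is at most a constant times $\operatorname{Var}\sum c_iW(u_i)$, for all finite sums. We use two standard facts [19; Sections 2.4 and 2.5].

- *Quasi-invariance.* For $h\in\mathcal H$, the laws of $W+h$ and $W$ have the same null sets.
- *Zero–one law.* If $D$ is measurable and $D(W+h)=D(W)$ a.s. for each $h\in\mathcal H$, then $D(W)$ is a.s. constant.

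The functions $\operatorname{Cov}(W(\cdot),W(y))$ with $y$ rational form a countable set $\mathcal H_0\subset\mathcal H$. By (2.1) and continuity of the covariance, $\mathcal H_0$ separates the points of $X$.

A *drift* is a lower semicontinuous function $\psi:X\to(-\infty,\infty]$ that is finite somewhere. For $w\in Z$ and $\varepsilon>0$ put

$$m_\psi(w)=\inf(\psi+w),\qquad A^\varepsilon_\psi(w)=\{u\mid\psi(u)+w(u)\le m_\psi(w)+\varepsilon\}.$$

The first lemma is a version of [7; Lemma 2.6].

**Lemma 2.1.** *Let $\psi$ be a drift with $m_\psi(W)$ a.s. finite. For each $h\in\mathcal H$, the concave function $t\mapsto m_\psi(W+th)$ is a.s. finite on $\mathbb R$ and differentiable at $0$. Almost surely, $\psi+W$ has at most one minimizer.*

**Proof.** By quasi-invariance the function is a.s. finite at all integers. By concavity it is then finite everywhere and differentiable at almost every $t$. Fubini's theorem gives a fixed $t$ at which it is a.s. differentiable, and quasi-invariance transfers this to $t=0$.

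If $u$ minimizes $\psi+W$, then $h(u)$ is a supergradient at $0$. Almost surely, therefore, each $h\in\mathcal H_0$ takes the same value at all minimizers. □

Call a drift $\psi$ *solvable* if $\psi+W$ a.s. attains its minimum. We then write $T_\psi(W)$ for the minimizer and $\mu_\psi$ for its law.

**Definition 2.2.** A *well* at a finite set $V\subset X$ is a function $p\in\mathcal H+\mathbb R$ that vanishes on $V$ and has a positive infimum outside each neighbourhood of $V$. The field $W$ *has wells of order $k$* if there is a well at every nonempty set of at most $k$ points.

If $p$ is a well at $V$ and $g:X\to(-\infty,\infty]$ is bounded below, then

$$\lim_{n\to\infty}\inf(g+np)=\min_{v\in V}\ \liminf_{u\to v}g(u), \tag{2.2}$$

where the lower limit allows $u=v$. Continuity of $p$ gives "$\le$". For "$\ge$", note that $p\ge0$ and that $g+np\to\infty$ uniformly outside each neighbourhood of $V$. Adding a constant to $w$ changes neither solution sets nor differences of optimal values, so quasi-invariance applies to shifts by wells in all statements about these.

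The fields that arise in cube root asymptotics typically have $W(0)=0$ and

$$\operatorname{Var}\,(W(u)-W(v))=\int|\theta\cdot(u-v)|^{2H}\,\kappa(d\theta),\qquad0<H<1, \tag{2.3}$$

for a finite measure $\kappa$ on the unit sphere. In fact every continuous centered Gaussian field with stationary increments that is self-similar of index $H\in(0,1)$ has this form. The reason is that $\exp(-\operatorname{Var}W(u))$ is then the characteristic function of a symmetric $2H$-stable law [20; Section 2.4]. Condition (2.1) says that $\kappa$ is not carried by a hyperplane. Here and below, hyperplanes pass through the origin.

**Proposition 2.3.** *Suppose that $W(0)=0$, that (2.3) holds, and that $\kappa$ is not carried by a union of $k$ hyperplanes. Then $W$ has wells of order $k$. In particular, under (2.1) such a field always has wells of order one.*

**Proof.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes only at $0$ and equals $1$ outside $[-1,1]$. Put

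$$p(u)=\int\prod_{j=1}^k\chi(\theta\cdot(u-v_j))\,\kappa(d\theta).$$

This function is continuous and, by the hypothesis on $\kappa$, vanishes exactly at $v_1,\dots,v_k$. If $|u_n|\to\infty$ and $u_n/|u_n|\to e$, Fatou's lemma gives $\liminf p(u_n)\ge\kappa\{\theta\cdot e\ne0\}>0$. So $p$ has a positive infimum outside each neighbourhood of its zeros.

The functions $y\mapsto\prod_j\chi(y-\theta\cdot v_j)-1$ are smooth and compactly supported, uniformly in $\theta$. Their Fourier transforms $g_\theta$, suitably normalized, decrease rapidly and uniformly, and

$$p(u)-p(0)=\iint(e^{ir\theta\cdot u}-1)\,g_\theta(r)\,dr\,\kappa(d\theta).$$

By (2.3) and polarization, there is $c_H>0$ such that

$$\operatorname{Var}\sum_jc_jW(u_j)=c_H\iint\Big|\sum_jc_j(e^{ir\theta\cdot u_j}-1)\Big|^2|r|^{-1-2H}\,dr\,\kappa(d\theta).$$

The Cauchy–Schwarz inequality now shows that $p-p(0)\in\mathcal H$. □

**Theorem 2.4.** *Let $\psi_1,\psi_2$ be solvable drifts with $\mu_{\psi_1}=\mu_{\psi_2}$. Then $T_{\psi_1}(W)=T_{\psi_2}(W)$ a.s. If $W$ has wells of order one, then $\psi_1=\psi_2+c$ on all of $X$ for a constant $c$.*

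**Proof.** Write $m_i=m_{\psi_i}$ and $U_i=T_{\psi_i}(W)$. Both drifts are finite almost everywhere for the common law of $U_1$ and $U_2$. So $\Delta=\psi_1-\psi_2$ is a.s. defined at both points. Inserting each minimizer into the other problem gives

$$\Delta(U_1)\le m_1(W)-m_2(W)\le\Delta(U_2).$$

The outer terms have the same law. Taking expectations of their arctangents shows that both inequalities are a.s. equalities. Hence $U_2$ minimizes $\psi_1+W$, and $U_1=U_2$ a.s. by Lemma 2.1.

Fix $h\in\mathcal H$. By quasi-invariance and Fubini's theorem, almost surely the two functions $\psi_i+W+th$ have a common minimizer for almost every $t$. The finite concave functions $t\mapsto m_i(W+th)$ then have the same derivative almost everywhere, so their difference does not depend on $t$. By the zero–one law, $m_1(W)-m_2(W)$ a.s. equals a constant $c$.

Let $p$ be a well at $\{v\}$. Almost surely $m_1(W+np)=m_2(W+np)+c$ for all $n$. By (2.2) and lower semicontinuity, $m_i(W+np)\to\psi_i(v)+W(v)$. Thus $\psi_1(v)=\psi_2(v)+c$. □

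This argument needs exact minimizers. For $\varepsilon$-optimal sets we use a maximum principle instead.

**Theorem 2.5.** *Suppose that $W$ has wells of order two. Let $\psi_1,\psi_2$ be solvable drifts and let $\varepsilon>0$. If the random closed sets $A^\varepsilon_{\psi_1}(W)$ and $A^\varepsilon_{\psi_2}(W)$ have the same law, then $\psi_1=\psi_2+c$ for a constant $c$.*

**Proof.** Write $A_i$ for the two sets and $m_i=m_{\psi_i}$. If $\psi_i(v)<\infty$ and $p$ is a well at $\{v\}$, then by (2.2) a.s. $v\in A^\varepsilon_{\psi_i}(W+np)$ for large $n$. Hence $\Pr\{v\in A_i\}>0$ exactly when $\psi_i(v)<\infty$. The drifts are therefore finite on the same set $Q$. On $Q$ put $\Delta=\psi_1-\psi_2$, and let $M=\sup\Delta\le\infty$.

We shall prove the following claim: *if $v'\in Q$ and $\Delta(v')<M$, then $Q$ is infinite and $\Delta=M$ on $Q\setminus\{v'\}$.*

The claim implies the theorem. If $\Delta$ is not constant, such a point $v'$ exists. Exchange the two indices and apply the claim again at another point $v''\in Q$. It gives $\Delta=\Delta(v')$ on $Q\setminus\{v''\}$, and the two conclusions conflict at any third point.

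To prove the claim, normalize so that $\psi_1(v')=\psi_2(v')=0$. Then $M>0$. For $S\subset X$ let $\psi_i^S(y)$ be the lower limit of $\psi_i(u)$ as $u\to y$ within $S$, with value $\infty$ outside the closure of $S$.

We first construct test paths. Let $N\subset Z$ be a null set that is invariant under addition of constants, let $v\ne v'$, and let $I$ be a nonempty open interval. Then there are $\tau\in I$ and $w_n\notin N$ with $w_n(v')=0$ such that

$$\inf_S(\psi_i+w_n)\to\min\{\psi_i^S(v'),\ \psi_i^S(v)+\tau\}\qquad\text{for all }S\text{ and }i=1,2. \tag{2.4}$$

Indeed, let $p_1,p_2,p$ be wells at $\{v\}$, $\{v'\}$, $\{v,v'\}$. Almost every $w$ has both $m_i(w)$ finite and satisfies $w+s_1p_1+s_2p_2+np\notin N$ for all rational $s_1,s_2\ge0$ and all $n$. Fix such a $w$. Choose $s_1,s_2$ so that $g=w+s_1p_1+s_2p_2$ has $\tau=g(v)-g(v')\in I$. Then (2.2) gives (2.4) for $w_n=g-g(v')+np$.

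*Case 1: for some $a\in(0,M)$, the set $S=\{\Delta>a\}$ has $\psi_1^S(v')>\varepsilon$.* Almost surely, if $A_1$ meets $S$ then so does $A_2$. To see this, let $x\in A_1\cap S$ and let $y$ minimize $\psi_2+W$. Either $y\in S$, or

$$(\psi_2+W)(x)<(\psi_1+W)(y)+\varepsilon-a\le(\psi_2+W)(y)+\varepsilon.$$

The closed sets that meet the Borel set $S$ form a universally measurable family, so the two hitting probabilities are equal. Thus the set $N$ of paths for which $A_2$ meets $S$ and $A_1$ does not is null.

Pick $v\in S$. Since $\Delta(v)>0$, we may apply (2.4) with

$$0<\psi_2(v)+\tau<\varepsilon<\psi_1(v)+\tau.$$

Both $m_i(w_n)$ tend to $0$. The limit of $\inf_S(\psi_2+w_n)$ is below $\varepsilon$, and that of $\inf_S(\psi_1+w_n)$ is above $\varepsilon$. Hence $w_n\in N$ for large $n$, a contradiction. So Case 1 does not occur.

*Case 2: there is no such $a$.* Then there are points $x_j\to v'$ with $\Delta(x_j)\to M$ and $\limsup\psi_1(x_j)\le\varepsilon$. Eventually $x_j\ne v'$, so $Q$ is infinite. Since $\liminf\psi_2(x_j)\ge0$, the number $M$ is finite. Along a subsequence $\psi_i(x_j)\to l_i$, where $l_1=l_2+M$ and $0\le l_2<\varepsilon$. Put

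$$D_i(w)=l_i+w(v')-m_i(w).$$

From $\psi_1\le\psi_2+M$ we get $D_1\ge D_2$. Passing to the limit in $\Pr\{x_j\in A_2\}=\Pr\{x_j\in A_1\}$ gives

$$\Pr\{D_2(W)<\varepsilon\}\le\Pr\{D_1(W)\le\varepsilon\}.$$

The event $D_2(W)=\varepsilon$ is null by Lemma 2.1, because on it $\psi_2-(\varepsilon-l_2)1_{\{v'\}}+W$ a.s. has two minimizers. It follows that $N=\{D_2<\varepsilon<D_1\}$ is null.

Suppose that $\Delta(v)<M$ at some $v\in Q\setminus\{v'\}$. Then we may apply (2.4) with

$$l_2-\psi_2(v)-\tau<\varepsilon<l_1-\psi_1(v)-\tau.$$

Since $D_i(w_n)\to\max\{l_i,\ l_i-\psi_i(v)-\tau\}$, we again find $w_n\in N$ for large $n$. This contradiction proves the claim. □

## 3. The Converse Theorem for Solution Mappings

Let $Y_\nu=\varphi_\nu+W_\nu$, where the $\varphi_\nu$ are arbitrary drifts and the $W_\nu$ are random real functions on $X$, possibly discontinuous. We assume that $W_\nu$ *converges to* $W$ in the following sense: there are random elements $\tilde W_\nu$ of $Z$, converging in distribution to $W$, with $\sup_{B_R}|W_\nu-\tilde W_\nu|\to0$ in probability for every $R$. Weak convergence in the uniform norm on every ball, as in [8], implies this, by interpolation on fine grids.

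Let $u_\nu$ be random points with $\varphi_\nu(u_\nu)<\infty$ and

$$Y_\nu(u_\nu)-\inf Y_\nu\to0\quad\text{in probability}.$$

Let $A^\varepsilon_\nu$ be the closure of $\{Y_\nu\le\inf Y_\nu+\varepsilon\}$. As usual, these sets and the suprema and infima that occur are assumed measurable. Nothing is assumed about the sampling scheme or the normalization that produced $Y_\nu$.

**Lemma 3.1.** *Suppose that $\{u_\nu\}$ is tight, and define $c_\nu$ by $E\arctan(Y_\nu(u_\nu)-c_\nu)=0$. If $\varphi_\nu-c_\nu$ epi-converges to $\psi$ along a subsequence, then $\psi$ is a solvable drift, $E\arctan m_\psi(W)=0$, and along that subsequence, for each $\varepsilon>0$,*

$$(\tilde W_\nu,\ u_\nu,\ Y_\nu(u_\nu)-c_\nu,\ A_\nu^\varepsilon)\xrightarrow[\mathcal D]{}(W,\ T_\psi(W),\ m_\psi(W),\ A^\varepsilon_\psi(W)). \tag{3.1}$$

**Proof.** Put $M_\nu=Y_\nu(u_\nu)$, and let primes denote an independent copy of the problem. Inserting $u'_\nu$ into $Y_\nu$ gives

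$$M_\nu-M'_\nu\le W_\nu(u'_\nu)-W'_\nu(u'_\nu)+o_P(1).$$

The right side is tight and the left side is symmetric, so $M_\nu-M'_\nu$ is tight. By the symmetrization inequality, $M_\nu$ minus its median is tight. Hence $c_\nu$ stays at bounded distance from the median, and $M_\nu-c_\nu$ is tight.

The space of closed sets is compact. So every subsequence of the given one has a further subsequence along which the left side of (3.1) converges in distribution, say to $(W,U,M,A)$. By Skorokhod's theorem we may suppose that this convergence is almost sure, and likewise that of the optimality gaps and of the errors $\sup_{B_R}|W_\nu-\tilde W_\nu|$, $R\in\mathbb N$.

Recovery sequences give $M\le\psi(u)+W(u)$ for every $u$. The lower inequality of epi-convergence gives $\psi(U)+W(U)\le M$. So $\psi$ is a solvable drift, $M=m_\psi(W)$, and $U=T_\psi(W)$ by Lemma 2.1. Bounded convergence gives $E\arctan M=0$.

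The same two properties of epi-convergence give

$$\operatorname{cl}\{\psi+W<M+\varepsilon\}\subset A\subset\{\psi+W\le M+\varepsilon\}.$$

If the outer sets differ, there is a closed ball $S$ with rational center and radius on which the minimum of $\psi+W$ is exactly $M+\varepsilon$. Then $\psi-\varepsilon1_S+W$ has two minimizers. By Lemma 2.1 this has probability zero. Thus $A=A^\varepsilon_\psi(W)$, and all subsequential limits agree. □

We can now state the main result. Condition (c) is the counterpart of (1.1) for the rescaled solution mappings. It is localized to balls because convergence in $Z$ gives no control at infinity.

**Theorem 3.2.** *Let $W$ be a centered continuous Gaussian field satisfying (2.1). Suppose that $W_\nu$ converges to $W$ and that $\{u_\nu\}$ is tight. The following are equivalent.*

*(a) The sequence $\{u_\nu\}$ converges in distribution.*

*(b) There is a measurable $T:Z\to X$ such that $(\tilde W_\nu,u_\nu)$ converges in distribution to $(W,T(W))$.*

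*(c) For almost every path $w$ of $W$ there is a point $T(w)$ such that*

$$\lim_{\nu\to\infty,\ w'\to w}\ \operatorname*{argmin}_{B_R}\,(\varphi_\nu+w')=\{T(w)\}\qquad\text{for all }R>|T(w)|.$$

*If $W$ has wells of order one, they are also equivalent to*

*(d) For some constants $c_\nu$, the functions $\varphi_\nu-c_\nu$ epi-converge to a drift.*

*Under (d), formula (3.1) holds along the whole sequence, with the constants of Lemma 3.1. If $W$ has wells of order two, then (a)–(d) are also equivalent to*

*(e) For some $\varepsilon>0$, the random closed sets $A^\varepsilon_\nu$ converge in distribution.*

**Proof.** Take $c_\nu$ as in Lemma 3.1, and let $\Psi$ be the set of subsequential epi-limits of $\varphi_\nu-c_\nu$.

(a) ⇒ (b). All $\psi\in\Psi$ have the same $\mu_\psi$. By Theorem 2.4, each $T_\psi(W)$ a.s. equals one variable $T(W)$. Lemma 3.1 then gives (b).

(b) ⇒ (c). Let $\Gamma\subset Z\times X$ be the support of the law of $(W,T(W))$. For $\psi\in\Psi$, the graph of $w\mapsto\operatorname{argmin}(\psi+w)$ is closed, and it carries this law by Lemma 3.1. So each of these graphs contains $\Gamma$.

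Fix $\psi_0\in\Psi$. By quasi-invariance and Lemma 2.1, almost every $w$ has two properties for all $h\in\mathcal H_0$:

- $(w+th,T(w+th))\in\Gamma$ for every rational $t$;
- $t\mapsto m_{\psi_0}(w+th)$ is finite, and is differentiable at $0$.

Fix such a $w$ and $h$, and put $v_t=T(w+th)$ for rational $t$. Since $h(v_t)$ is a supergradient at $t$, we have $h(v_t)\to h(v_0)$ as $t\to0$. Now let $\psi$ be any member of $\Psi$ and let $v$ minimize $\psi+w$. The point $v_t$ minimizes $\psi+w+th$. Adding the two optimality inequalities gives $t\,h(v_t)\le t\,h(v)$. Letting $t\to0$ from both sides yields $h(v)=h(v_0)$. Since $\mathcal H_0$ separates points,

$$\operatorname{argmin}(\psi+w)=\{T(w)\}\quad\text{simultaneously for all }\psi\in\Psi. \tag{3.2}$$

Let $R>|T(w)|$ and $w_\nu\to w$. Let $y_\nu$ minimize $\varphi_\nu+w_\nu$ on $B_R$; such points exist by lower semicontinuity. Consider a subsequence along which $y_\nu\to y$ and $\varphi_\nu-c_\nu$ epi-converges to some $\psi$. A recovery sequence at $T(w)$ eventually lies in $B_R$, so $(\psi+w)(y)\le m_\psi(w)$. By (3.2), $y=T(w)$. This proves (c).

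(c) ⇒ (a). Let $\psi\in\Psi$. By (c) and epi-convergence, $T(w)$ minimizes $\psi+w$ on the interior of every large ball, and hence on $X$. So $T_\psi(W)=T(W)$ a.s. for each $\psi\in\Psi$, and Lemma 3.1 gives (a).

(d) ⇒ (a) and (e). The constants in (d) differ from ours by a bounded sequence, since otherwise some member of $\Psi$ would not be a drift. So the members of $\Psi$ differ by constants. The normalization $E\arctan m_\psi(W)=0$ then makes $\Psi$ a singleton, and (3.1) holds along the whole sequence.

(a) ⇒ (d) and (e) ⇒ (d). By Lemma 3.1, Theorem 2.4 applies to any two members of $\Psi$ in the first case, and Theorem 2.5 in the second. They differ by a constant, and the normalization again makes $\Psi$ a singleton. □

**Corollary 3.3.** *If $W$ has wells of order one, then $\psi\mapsto\mu_\psi$ is a bijection from the solvable drifts modulo constants onto the set of all Borel probability measures on $X$. If $\mu_{\psi_\nu}$ converges weakly to $\mu_\psi$, then $\psi_\nu-c_\nu$ epi-converges to $\psi$ for some constants $c_\nu$.*

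**Proof.** Injectivity and the last assertion follow from Theorems 2.4 and 3.2, with $W_\nu=W$.

For surjectivity, first let $\mu$ give masses $\pi_i>0$ to finitely many points $v_i$. The function

$$b\mapsto E\min_i\,(b_i+W(v_i))-\sum_i\pi_ib_i$$

is unchanged when the same constant is added to every $b_i$. It tends to $-\infty$ as $|b|\to\infty$ subject to $\min b_i=0$, so it attains its maximum. Ties have probability zero, so its partial derivatives are $\Pr\{v_i\text{ is the minimizer}\}-\pi_i$. At a maximizer $b$, the drift equal to $b_i$ at $v_i$ and to $\infty$ elsewhere therefore has law $\mu$.

A general $\mu$ is a weak limit of such measures. Lemma 3.1, applied to the corresponding drifts, yields a solvable $\psi$ with $\mu_\psi=\mu$. □

Thus every law on the line is the law of the minimizer of two-sided Brownian motion plus a drift, and that drift is unique up to a constant.

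**Remark 3.4.** Theorem 3.2 can be applied conditionally on the data. Suppose that $W$ has wells of order one and that, for almost every data sequence, the noise of a resampling scheme converges to $W$. Then the scheme can reproduce the limit $\mu_\psi$ almost surely only if its drifts almost surely epi-converge to $\psi$, up to constants. This is a rigorous form of the necessity suggested in [11].

**Example 3.5.** There is no such converse for general mappings. Let $F(z)$ be the point $z\in\mathbb R^2$ rotated through the angle $\log|z|$, with $F(0)=0$. If $\xi$ is standard normal, then so is $t^{-1}F(t\xi)$ for every $t$. Yet (1.1) fails at every $z\neq0$.

Wells cannot be omitted from the equivalence with (d). On the line take $W(u)=\xi u$ with $\xi$ standard normal. Let $\varphi_\nu$ vanish alternately on $\{-1,1\}$ and on $[-1,1]$, and be infinite elsewhere. The minimizer does not depend on $\nu$, but (d) fails.

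## 4. Limit Laws and Domains of Attraction

By Corollary 3.3, arbitrary sequences of drifts produce every law. The drifts that come from one fixed stochastic program produce far fewer.

Let $s_1,s_2,\dots$ be independent and identically distributed, and let $f(x,s_1)$ be integrable for each $x\in X$. Consider the problem

$$\text{minimize }\ f_0(x)+Ef(x,s_1),$$

where $f_0:X\to(-\infty,\infty]$ is deterministic and carries the constraints. Place the solution at the origin, and let $\varphi$ be the objective minus its optimal value. We assume:

**(H1)** The function $\varphi$ is lower semicontinuous, positive off the origin, and infinite outside some ball $B_{\delta_0}$.

Up to a term free of $x$, the sample objective is $\varphi+\nu^{-1/2}G_\nu$, where

$$G_\nu(x)=\nu^{-1/2}\sum_{k=1}^\nu\big[f(x,s_k)-f(0,s_k)-E\big(f(x,s_k)-f(0,s_k)\big)\big].$$

Let $a_\nu\to0$ be positive numbers and let $H>0$. The remaining hypotheses concern only the noise.

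**(H2)** There is $c_0$ such that $E\sup_{B_\delta}|G_\nu|\le c_0\delta^H$ for all $\nu$ and all $\delta\le\delta_0$.

**(H3)** The functions $W_\nu(u)=a_\nu^{-H}G_\nu(a_\nu u)$ converge to a field $W$ as in Section 3. This field has wells of order one, and $\operatorname{Var}W(u)\to\infty$ as $|u|\to\infty$.

Fields with $W(0)=0$ that satisfy (2.1) and (2.3) have the last two properties.

Let $x_\nu$ be feasible points that minimize the sample objective to within $o_P(a_\nu^H\nu^{-1/2})$. Then $u_\nu=x_\nu/a_\nu$ is as in Section 3, with

$$\varphi_\nu(u)=\sqrt\nu\,a_\nu^{-H}\varphi(a_\nu u).$$

Any two of these drifts are related by

$$\varphi_{\nu'}(u)=(\nu'/\nu)^{1/2}\,r^{-H}\varphi_\nu(ru),\qquad r=a_{\nu'}/a_\nu. \tag{4.1}$$

For a compact set $K$ that is star-shaped about $0$, put $\gamma_K(u)=\inf\{t>0\mid u\in tK\}$. Let $\gamma_K^\infty$ denote the function equal to $0$ on $K$ and $\infty$ elsewhere. For regular variation we refer to [21; Chapter 1].

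**Theorem 4.1.** *Under (H1)–(H3) the following are equivalent.*

*(a) The sequence $x_\nu/a_\nu$ converges in distribution to a law $\mu$ other than the unit mass at $0$.*

*(b) The sequence $a_\nu$ is regularly varying, and $\varphi_\nu$ epi-converges to a function $\psi$ that has bounded lower level sets and is finite at some $v\neq0$.*

*In this case $a_\nu$ has index $-\alpha\le0$, we have $\mu=\mu_\psi$, and*

$$\psi=\gamma_K^\rho,\qquad\rho=H+\frac1{2\alpha}\in(H,\infty], \tag{4.2}$$

*for a compact star-shaped set $K\ne\{0\}$. The law $\mu$ determines $K$ and $\rho$.*

No growth condition on $\varphi$ has been assumed. The next lemma derives one.

**Lemma 4.2.** *Assume (H1). Suppose that $\varphi_\nu$ epi-converges to a function $\psi$ with bounded lower level sets, and that for some $\beta\in(0,1)$*

$$a_{\nu'}\ge\beta a_\nu\qquad\text{whenever }\nu\le\nu'\le2\nu. \tag{4.3}$$

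*Then there are $c,\eta,R>0$ and $\nu_1$ such that $\varphi_\nu(u)\ge c|u|^{H+\eta}$ for $|u|\ge R$ and $\nu\ge\nu_1$.*

**Proof.** Put $\eta=1/(2\log_2(1/\beta))$. Iterating (4.3) gives $(\nu/j)^{1/2}\ge(\beta a_j/a_\nu)^\eta$ for $j\le\nu$. Choose $R$ with $\psi(u)\ge2$ for $|u|\ge R$. By epi-convergence there is $\nu_1$ such that $\varphi_j\ge1$ on the compact shell $R\le|u|\le R/\beta$ for all $j\ge\nu_1$.

Let $\nu\ge\nu_1$, $|u|\ge R$ and $x=a_\nu u$. We may assume $|x|\le\delta_0$. Let $j$ be the first index in $[\nu_1,\nu]$ with $|x|\ge Ra_j$.

If $j>\nu_1$, then $|x|<Ra_{j-1}\le Ra_j/\beta$, so $x/a_j$ lies in the shell. If $j=\nu_1$, then $x/a_j$ lies in a fixed compact set not containing $0$, on which $\varphi_{\nu_1}$ has a positive infimum by (H1). In both cases $\varphi_j(x/a_j)\ge c_1$ and $a_j\ge c_1|x|$, for a fixed $c_1>0$. By (4.1),

$$\varphi_\nu(u)=(\nu/j)^{1/2}(a_j/a_\nu)^H\varphi_j(x/a_j)\ge c_1\beta^\eta(c_1|u|)^{H+\eta}.\qquad\square$$

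**Proof of Theorem 4.1.** Assume (b). The uniform convergence theorem for regular variation gives (4.3), so Lemma 4.2 applies. Comparison with $u=0$ shows that $\varphi_\nu(u_\nu)+W_\nu(u_\nu)\le1$ with probability tending to one. Suppose that this holds and that $R\le2^j\le|u_\nu|<2^{j+1}$. Then $|W_\nu|$ is at least $c2^{j(H+\eta)}-1$ at a feasible point of $B_{2^{j+1}}$. By (H2) and Markov's inequality, this has probability $O(2^{-j\eta})$, uniformly in $\nu$.

Summing over $j$ shows that $\{u_\nu\}$ is tight. Theorem 3.2 gives convergence to $\mu_\psi$. Since $\psi(0)=W(0)=0$ and $\Pr\{\psi(v)+W(v)<0\}>0$, this law is not the unit mass at $0$.

Now assume (a). We proceed in four steps.

*Step 1: convergence of the drifts.* By Theorem 3.2, $\varphi_\nu-c_\nu$ epi-converges to a solvable drift. Since $\varphi_\nu\ge0=\varphi_\nu(0)$, the numbers $-c_\nu$ converge to the value of this drift at $0$, which is its minimum and is finite. Hence $\varphi_\nu$ itself epi-converges to a solvable $\psi\ge0$, with $\psi(0)=0$ and $\mu_\psi=\mu$.

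If $\psi(y_n)\le b$ and $|y_n|\to\infty$, then $m_\psi(W)\le b+W(y_n)$. The variances on the right tend to infinity, which contradicts the finiteness of $m_\psi(W)$. So the lower level sets of $\psi$ are bounded. Since $\mu$ is not the unit mass at $0$, there is $v\ne0$ with $\psi(v)<\infty$. Fix a recovery sequence $v_\nu\to v$.

*Step 2: proof of (4.3).* Otherwise $r=a_{\nu'}/a_\nu\to0$ along some pairs $\nu\le\nu'\le2\nu$ with $\nu\to\infty$. Compare $x_{\nu'}$ with $a_\nu v_\nu$ in the problem of sample size $\nu'$. Since $\varphi\ge0$,

$$r^HW_{\nu'}(u_{\nu'})\le\sqrt2\,\varphi_\nu(v_\nu)+a_\nu^{-H}G_{\nu'}(a_\nu v_\nu)+o_P(1).$$

The left side tends to zero in probability. Split the noise term on the right after the first $\nu$ observations. The first part is $(\nu/\nu')^{1/2}W_\nu(v_\nu)$, and $W_\nu(v_\nu)$ has a normal limit with positive variance. The second part is independent of the first, and is tight by (H2). So the right side is below $-1$ with probability bounded away from zero, a contradiction.

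*Step 3: regular variation.* Lemma 4.2 now applies. Let $\nu\to\infty$ with $\nu'/\nu\to\lambda\in(0,\infty)$. At $u=v_{\nu'}$ the left side of (4.1) is bounded, while for large $r$ the right side is at least a positive constant times $r^\eta$. So $r$ is bounded, and by symmetry so is $1/r$. Every cluster value $r$ satisfies

$$\psi(ru)=\lambda^{-1/2}r^H\psi(u)\qquad\text{for all }u. \tag{4.4}$$

If two positive solutions $r$ of (4.4) had ratio $q>1$, then $\psi(q^nv)=q^{nH}\psi(v)$ for all $n$. This contradicts the growth that $\psi$ inherits from Lemma 4.2. Hence $a_{\nu'}/a_\nu$ has a positive limit depending only on $\lambda$. By [21; Theorem 1.4.1] that limit is $\lambda^{-\alpha}$. Since $a_\nu\to0$, we have $\alpha\ge0$. This proves (b).

*Step 4: the form of $\psi$.* If $\alpha>0$, then (4.4) says that $\psi$ is positively homogeneous of degree $\rho$. So (4.2) holds with $K=\{\psi\le1\}$.

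If $\alpha=0$, then (4.4) says that $\psi$ takes only the values $0$ and $\infty$. Its zero set $K$ is compact, and we must show that it is star-shaped. Let $y\in K$, with recovery sequence $y_\nu$, and let $0<t<1$. Let $\nu'$ be the first index after $\nu$ with $a_{\nu'}\le ta_\nu$. Since $a_{j+1}/a_j\to1$, the ratio $r=a_{\nu'}/a_\nu$ tends to $t$. By (4.1), $\varphi_\nu(ry_{\nu'})\le\varphi_{\nu'}(y_{\nu'})\to0$. Hence $ty\in K$.

Finally, $\mu$ determines $\psi$ by Theorem 2.4 and the condition $\psi(0)=0$, and $\psi$ determines $K$ and $\rho$. □

**Remark 4.3.** If $W$ is self-similar of index $H$ and has wells of order one, every pair $(K,\rho)$ occurs. Let the $s_k$ be copies of $W$ and put $f(x,s)=s(x)$, so that (H2) and (H3) hold for any $a_\nu$. Let $f_0=\infty$ off $K$. On $K$ take $f_0=\gamma_K^\rho$ and $a_\nu=\nu^{-\alpha}$ if $\rho<\infty$. If $\rho=\infty$, take $f_0=\exp(-1/\gamma_K)$ and $a_\nu=2/\log(\nu+1)$. In each case $\varphi_\nu$ epi-converges to $\gamma_K^\rho$.

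## 5. Cube Root Asymptotics

We now take $H=1/2$. For $a_\nu=\nu^{-1/3}$ the drifts are the second-order difference quotients $\varphi_\nu(u)=a_\nu^{-2}\varphi(a_\nu u)$.

**Theorem 5.1.** *Assume (H1)–(H3) with $H=1/2$, $a_\nu=\nu^{-1/3}$ and $W$ of the form (2.3). Then $\nu^{1/3}x_\nu$ converges in distribution if and only if $t^{-2}\varphi(t\,\cdot)$ epi-converges, as $t\downarrow0$, to a function $\psi$ that is positive off the origin. For a positive definite matrix $\Lambda$, the limit is the Kim–Pollard law of*

$$\operatorname{argmin}_u\ \{\tfrac12u\cdot\Lambda u+W(u)\}$$

*if and only if $\psi(u)=\tfrac12u\cdot\Lambda u$.*

**Proof.** Since $a_{\nu+1}/a_\nu\to1$, epi-convergence along $t=a_\nu$ is equivalent to epi-convergence as $t\downarrow0$. The limit is then lower semicontinuous and positively homogeneous of degree two. It has bounded lower level sets exactly when it is positive off the origin.

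Necessity now follows from Step 1 above, and sufficiency from the tightness argument at the start of that proof. Those arguments used nontriviality of the limit only in connection with the point $v$, which is not needed here. The quadratic drift is solvable, for instance by Remark 4.3, so the last assertion follows from Theorem 2.4. □

We finish with a model in which the noise hypotheses hold with no assumption on the regression function.

**Example 5.2.** Let $s=(y,\xi,\zeta)$, with a label $y=\pm1$ and covariates $\xi\in\mathbb R$ and $\zeta\in\mathbb R^d$. The maximum score estimator minimizes, over a compact set $C$, the number of errors of the rule that predicts $+1$ when $\xi>\zeta\cdot x$. Up to a term free of $x$, its loss is

$$f(x,s)=y\,1\{\xi\le\zeta\cdot x\}.$$

Assume the following.

- The origin is the unique minimizer of $Ef(\cdot,s)$ on $C$.
- $E|\zeta|<\infty$, and the law of $\zeta$ is not carried by a hyperplane.
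- Given $\zeta$, the variable $\xi$ has a density $q(t\mid\zeta)$ that is uniformly bounded, and is continuous and positive at $t=0$.

The mean loss is continuous, so (H1) holds. Half-spaces form a Vapnik–Chervonenkis class. Hence the classes $\{f(x,\cdot)-f(0,\cdot):|x|\le\delta\}$ have bounded uniform entropy integrals relative to the envelopes $1\{|\xi|\le\delta|\zeta|\}$. These envelopes have second moment $O(\delta)$, so [8; Theorem 2.14.1] gives (H2).

The variable $f(tu,s)-f(tv,s)$ has mean and second moment $O(t|u-v|)$. By dominated convergence,

$$t^{-1}\operatorname{Var}\,(f(tu,s)-f(tv,s))\to E\big[q(0\mid\zeta)\,|\zeta\cdot(u-v)|\big].$$

The limit has the form (2.3) and satisfies (2.1). The rescaled envelopes are bounded by $a_\nu^{-1/2}$, so the Lindeberg condition holds when $\nu a_\nu\to\infty$. Then [8; Theorem 2.11.22] and Proposition 2.3 give (H3).

Theorem 4.1 therefore applies to every normalization with $a_\nu\to0$ and $\nu a_\nu\to\infty$, however irregular the function $E[y\mid\xi,\zeta]$ may be, and Theorem 5.1 applies as well. If the law of $\zeta$ is not carried by two hyperplanes, condition (e) of Theorem 3.2 is also available.

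For a threshold on the line the criterion is elementary. Let $d=1$ and $\zeta=1$, let $0$ be interior to $C$, and suppose that $g(t)=E[y\mid\xi=t]$ has the sign of $t$. Near the origin $\varphi(x)=\int_0^xg(t)q(t)\,dt$, which is monotone on each side. For such functions, epi-convergence to a continuous limit is the same as pointwise convergence. Hence, for $c>0$, the sequence $\nu^{1/3}x_\nu$ converges to the scaled Chernoff law of $\operatorname{argmin}\{cu^2+W(u)\}$ if and only if

$$x^{-2}\int_0^xg(t)q(t)\,dt\to c\qquad\text{as }x\to0.$$

**Remark 5.3.** Three situations lie outside our hypotheses: estimated constraints, the Poisson regime $a_\nu\asymp1/\nu$ of Example 5.2, and mixed rates for which the limiting noise violates (2.1). We make no claim about them.
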